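# Failing to Learn to Impersonate: An Entangled Key That Survives Superpolynomially Many Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice and Bob share a short key, which Bob uses repeatedly to identify himself. Naor and Rothblum showed that a computationally unbounded Eve learns to impersonate him after a number of rounds linear in the length of the key. Qian and Zhandry extended this to entangled keys, as long as the channel is classical. Over a quantum channel a key can be recycled or regrown, but the standard schemes lose key whenever Eve disrupts a session, so she can exhaust it. Is this loss unavoidable?

We show that it is not. Starting from $O(\lambda^3)$ EPR pairs, Alice and Bob can run $2^\lambda$ consecutive four-message sessions over a quantum channel controlled by Eve. Except with probability $2^{-\lambda}$, Eve never impersonates Bob, and every session that she leaves alone succeeds, however many she attacked before it. The same scheme gives quantum key distribution with this guarantee. There is no computational assumption and no bound on Eve's memory. The honest parties need noiseless quantum devices. A session communicates $O(\lambda^3)$ qubits, and Alice's memory grows linearly with the number of sessions since she last accepted.

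## 1 Introduction

Imagine a householder who must use up a one-time password whenever he answers the door. A prankster needs no cryptanalysis to defeat him. She rings the bell and runs away until the passwords are gone. He can then stop answering, or he can start reusing passwords and let her learn them.

Naor and Rothblum [20] proved that classical information-theoretic identification always faces this choice. If Alice and Bob share $n$ secret bits, then after watching $O(n)$ rounds an unbounded Eve can imitate Bob's next message, however he updates his state. They also showed that getting past this bound against an efficient Eve requires (almost) one-way functions. In the classical world, then, a long-lived identity needs computational hardness.

Quantum communication seems to offer a way out, since quantum key distribution (QKD) turns a short key into a longer one. But each attempt at QKD spends key on authentication, and Eve can make the attempt fail. Damgård, Fehr, Salvail and Schaffner [11] observed in 2007 that all known unconditionally secure QKD schemes without an authenticated channel can be exhausted in this way. They removed the problem for adversaries with bounded quantum memory. Motivated by the same attack, Qian and Zhandry [23] recently asked whether quantum resources give a better information-theoretic approach to authentication. They proved that entangled, evolving keys do not help when the channel is classical.

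In this work we show that an entangled key and a quantum channel together do help. The idea is to make the caller pay before Bob answers. Alice sends quantum *coins*, which are entangled with her memory. Bob has a test for coins that he can apply to any number of counterfeits without wearing it out. He spends key only when the test clicks, and at that moment he already holds more fresh entanglement with Alice than he needs to replace his whole key. Everything that remains to be sent is classical, and can be retransmitted at no cost until it arrives.

### 1.1 The Model

**Definition 1.1.** *Identification Scheme*

An identification scheme consists of a bipartite quantum state, the *key*, and two stateful quantum machines, Alice and Bob, who hold its two parts. In a *session* they exchange a fixed number of messages, which may have classical and quantum parts. Bob enters a session with a *text* $m\in\{0,1\}^\lambda$. At the end Alice either rejects or accepts some text. Each party has at most one open session, and opening a new one abandons the old one.

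Eve is an arbitrary quantum process, initially uncorrelated with the key. She sees all of Alice's decisions, and she may issue the following commands adaptively and in any order.

1. Open a session at Alice, or open a session at Bob with a text of her choice.
2. Hand a register of her choice to a party as the next message of its session. Every message that a party sends in such a session goes to Eve.
3. Run an *undisturbed session* on a text of her choice. Both parties open new sessions, all messages are delivered faithfully, and Eve gets a copy of their classical parts.

**Definition 1.2.** *Security*

Eve *impersonates* Bob if Alice accepts a text $m$ although Bob took no step with text $m$ between the opening of her session and her decision. Eve *disables* the scheme if, in some undisturbed session, Alice does not accept Bob's text. A scheme is $(T,\varepsilon)$-*secure* if every Eve who opens at most $T$ sessions at each party impersonates Bob or disables the scheme with probability at most $\varepsilon$.

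### 1.2 Our Results

Throughout, the operations and memories of the honest parties are noiseless.

**Theorem 1.1.** *For every $\lambda$ there is a $(2^\lambda,2^{-\lambda})$-secure four-message identification scheme whose key is $O(\lambda^3)$ EPR pairs. A session communicates $O(\lambda^3)$ qubits. Between messages Bob stores $O(\lambda^3)$ qubits and Alice stores $O(\lambda^3(t+1))$ qubits, where $t$ is the number of sessions she has opened since she last accepted (or since the start). Their running times per session are $\mathrm{poly}(\lambda)$ and $\mathrm{poly}(\lambda,t)$ respectively.*

Thus $n$ EPR pairs last for $2^{\Omega(n^{1/3})}$ sessions. Over a classical channel, with a constant number of messages per session, they last for only $O(n)$ sessions [23]. To our knowledge, no earlier scheme tolerated a superpolynomial number of attacked sessions against an unrestricted adversary. In Appendix A we show that no scheme with an $n$-qubit key and error $1/3$ lasts for more than $4^n$ sessions. So the number of sessions that a quantum Eve needs against the best scheme is $2^{n^{\Theta(1)}}$.

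The scheme also carries data. From time to time Alice takes a *payload* of $\Theta(\lambda^3)$ qubits as input, and from time to time Bob outputs one.

**Theorem 1.2.** *The scheme of Theorem 1.1 has an ideal version in which payloads go from Alice to Bob through a private first-in first-out queue, and no other operation touches them. Consider a distinguisher that plays Eve for at most $2^\lambda$ sessions per party, supplies the payloads, and receives Bob's outputs. Its advantage in telling the two versions apart is at most $2^{-\lambda}$. Except with probability $2^{-\lambda}$, every undisturbed session delivers at least one payload.*

Taking the payloads to be random strings gives QKD over an unauthenticated channel, with an initial key that $2^\lambda$ attacked sessions cannot exhaust. Taking them to be halves of EPR pairs gives entanglement distribution with the same guarantee.

The honest parties are efficient for any polynomial number of sessions, and this polynomial need not be known when the key is made. Reusable identification implies computational hardness in the settings of [20] and [23]. In ours it exists unconditionally.

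The main technical ingredient is Theorem 3.1. It gives a way to compare submitted states with a fixed supply of reference copies of an unknown state. Its error bounds at the $j$-th comparison do not depend on $j$, although the earlier, rejected submissions were chosen adversarially.

### 1.3 A Discussion of the Model

Both parts of Definition 1.2 are needed. A scheme that shuts down at the first sign of tampering is easy to protect from impersonation, and a scheme in which Alice always accepts cannot be disabled. Eve can always block a given session, or relay it faithfully, and neither counts as a win. What we rule out is that she does lasting damage, or that she passes as Bob in his absence.

When all messages are classical, undisturbed sessions show Eve the whole transcript. The eavesdropping attacks of [20, 23] are therefore attacks in our model.

Our scheme is a feasibility result. Its main cost is Alice's quantum memory, which grows during an attack and is reset when she next accepts. We do not know whether this growth is necessary. We also leave open the best exponent, between $1/3$ and $1$, in the bound $2^{n^{\Theta(1)}}$.

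### 1.4 Related Work

**Key Recycling and Key Exhaustion.** Quantum encryption and authentication can reuse a key when no tampering is detected [12, 14, 21]. Reuse of entangled keys was considered by Barnum [5] and Leung [17]. In the recycling schemes a rejected transmission forces part of the key to be replaced. Known defences against exhaustion restrict Eve's quantum memory [11] or her computing power [22].

**Quantum Coins.** Money made of identical copies of a random state is due to Mosca and Stebila [19]. Our coins are the random phase states of [16, 9]. Alagic, Majenz and Russell [3] showed that a stateful machine can issue copies of a random state by holding a purification. We do this with Zhandry's compressed oracle [25]. Behera and Sattath [6] verify coins by comparing them with coins that the verifier already owns. They point out that a failed comparison can damage the verifier's own coins, and they require a fresh reference coin for every transaction. Theorem 3.1 addresses this kind of damage. We use coins as carriers of entanglement, and make no claim about quantum money.

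**Gentle Threshold Tests.** That answers below a noisy threshold can be free is the principle of the sparse vector technique [13]. Aaronson and Rothblum [1] connected differential privacy with gentle measurement, and Bădescu and O'Donnell [4] used noisy thresholds for quantum threshold search. Chen, O'Donnell, Pelecanos and Wright [10] use a logistic threshold, as we do. Our accounting of damage by the number of disturbed copies is also in the spirit of their work. In our setting the measured observable acts jointly on the reference and on a register supplied by the adversary, and we need exponentially small error. We get it from an exact operator inequality, Lemma 3.1(1).

**Entanglement Purification.** Sampling some pairs and error-correcting the rest is standard [7, 18, 8]. There the parties compare their samples over an authenticated channel, and that comparison is what costs key. In our scheme Bob tests the sample alone.

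## 2 Definitions and Notations

**Parameters.** Let $k\ge 10$ be an even integer. Eventually $k$ will be a large constant times $\lambda$. Put

$$L=k^2,\qquad N=8L,\qquad b=L/4=N/32,\qquad \beta=1/k,\qquad h=L/360 .$$

We identify $\{0,1\}^k$ with the field $\mathbb F$ of size $2^k$. A *symbol* is a register of $k$ qubits. We write $|+\rangle$ for the uniform superposition on a register, and $|\mathrm{EPR}\rangle=2^{-k/2}\sum_{v\in\mathbb F}|v,v\rangle$. Distance between states means trace distance. States may be subnormalized. For vectors of norm at most 1, the distance between $|\xi\rangle\langle\xi|$ and $|\xi'\rangle\langle\xi'|$ is at most $\|\xi-\xi'\|$. We use freely that $0\le X_i\le Y_i$ for all $i$ implies $\bigotimes_i X_i\le\bigotimes_i Y_i$.

**One-Time Tags** [24]. For a uniformly random key $\kappa=(\kappa_0,\kappa_1)\in\mathbb F^2$, the tag of a message $w\in\mathbb F^\ell$ of fixed length $\ell$ is $\kappa_0+\sum_{i=1}^\ell w_i\kappa_1^i$.

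**Fact 2.1.** *Suppose that $\kappa$ is used only to issue at most one tagged message and to check at most $q$ classical submissions. Replace the check by one that accepts only an exact copy of a tagged message already issued. This changes the outcome of any experiment by at most $q\ell/2^k$.*

Indeed, the two experiments agree until some other submission has a correct tag. In the modified experiment, a submission made before the tag is issued is independent of $\kappa$. A later one is independent of $\kappa_1$, and has a correct tag only if $\kappa_1$ is a root of a nonzero polynomial of degree at most $\ell$.

**A Quantum Code.** We use the CSS code built from the Reed–Solomon codes over $\mathbb F$ of length $N$ and dimensions $N/4$ and $3N/4$. Its distance is $N/4+1$.

**Fact 2.2** ([2, 15]). *There are polynomial-time isometries $\mathrm{Enc}$, from $N/2$ symbols to $N$ symbols, and $\mathrm{Dec}$ with the following property. For every Pauli operator $P$ supported on at most $N/8$ symbols there is a vector $\eta_P$ such that $\mathrm{Dec}\,P\,\mathrm{Enc}\,\varphi=\varphi\otimes\eta_P$ for all $\varphi$.*

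Note that $N/2$ symbols are $4k^3$ qubits.

**Coins and the Ledger.** A *coin* is a pair of symbols $C=(U,V)$. The *ledger* $D$ has one qubit for each point of $\mathbb F^2$, and we write its basis states as subsets $S\subseteq\mathbb F^2$. The qubits indexed by $\{u\}\times\mathbb F$ form *bucket* $u$. A new ledger is in the state $|\emptyset\rangle$. Define

$$F_C\,|x\rangle_C|S\rangle_D=|x\rangle_C\,|S\,\triangle\,\{x\}\rangle_D .$$

These operators are involutions, and they commute for different coins. To *mint* a coin, prepare $C$ in the state $|+\rangle$ and apply $F_C$. After $r$ coins are minted, the ledger is supported on sets of size at most $r$. As in [25], it is stored as a sorted list in $O(rk)$ qubits and updated reversibly in time $\mathrm{poly}(r,k)$.

The Hadamard basis of the ledger is indexed by functions $f:\mathbb F^2\to\{0,1\}$. In this basis $F_C$ is controlled on $f$, and multiplies $|x\rangle$ by $(-1)^{f(x)}$. A measurement of $f$ therefore commutes with minting, which gives the following.

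**Fact 2.3.** *Consider a process that touches a new ledger only by minting, followed by a measurement that uses the ledger at most as a control in the Hadamard basis. Its outcome probabilities are the same as if $f$ were chosen uniformly at the start and every coin were prepared in the state*

$$\psi_f=2^{-k}\sum_{x\in\mathbb F^2}(-1)^{f(x)}|x\rangle .$$

Alice never actually measures $f$. Doing so would destroy the entanglement between the ledger and the coins.

Finally, $\mathrm{Ext}(u)$ is the following isometry on bucket $u$. It computes into a new symbol $Y$ the sum $y$ of all $v$ with $(u,v)\in S$, and then replaces $S$ by $S\triangle\{(u,y)\}$. If the bucket contains only the point $(u,v)$, this moves $v$ into $Y$ and leaves the bucket empty.

## 3 A Test That Does Not Wear Out

In this section $\psi$ is an arbitrary unit vector in a finite-dimensional space $\mathcal H$, and all registers have state space $\mathcal H$. The *weight* of a set of registers is the observable $\sum_C (I-|\psi\rangle\langle\psi|)_C$, which counts the registers that are not in the state $\psi$.

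Bob holds a *guard* $G=(G_1,\dots,G_L)$, initially in the state $\psi^{\otimes L}$. He does not know $\psi$. A *block* is an array of $L$ rows of nine registers each.

**The procedure *Test*, on a block:**

1. Choose one register $M_i$ from each row $i$, uniformly and independently.
2. Let $A_i=\frac12(I-\mathrm{SWAP}_{G_iM_i})$ and $H=\sum_iA_i$, and put
$$R=\big(I+e^{\beta(h-H)}\big)^{-1}.$$
Perform the measurement with Kraus operators $R$ (outcome *silent*) and $\sqrt{I-R^2}$ (outcome *click*).
3. If the outcome is silent, discard the block and retain the guard. If it is a click, keep the $N$ registers of the block that were not chosen.

The $A_i$ are commuting projectors. To implement Step 2, run the $L$ swap tests coherently, count the failures, rotate a flag qubit by an angle depending on the count, uncompute, and measure the flag. We treat these rotations as exact. Approximating them to within $2^{-k}$ would not affect Theorems 1.1 and 1.2.

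An adversary submits blocks until the first click. She has no access to the guard, but is otherwise arbitrary. She may know $\psi$, she sees the outcomes, and she may keep registers entangled with her blocks. At any step she may choose to submit a *genuine* block, meaning a freshly prepared $\psi^{\otimes 9L}$.

**Theorem 3.1.** *For every such adversary and every $j\ge1$:*

1. *The probability that the $j$-th test takes place, is on a genuine block, and is silent is at most $e^{-k/360}$.*
2. *The probability that the $j$-th test takes place and clicks, and that a measurement of the weight of the kept registers then gives more than $b$, is at most $2e^{-k/360}$.*

*Proof.* Let $W_G$ and $W_M$ be the weights of the guard and of $(M_1,\dots,M_L)$. We measure the damage to the guard by the potential

$$\Phi=e^{\beta W_G}.$$

The following lemma says that a silent outcome does not increase the potential, once its probability is taken into account. It also says that the potential controls both kinds of error.

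**Lemma 3.1.** *For every choice of $M_1,\dots,M_L$:*

1. $R\,\Phi\,R\le\Phi$.
2. $R^2\le e^{-\beta h}\,\Phi\, e^{\beta W_M}$.
3. $I-R^2\le 2e^{\beta h}\,\Phi\, e^{-\beta W_M/4}$.

*Proof.* Consider one pair $(G_i,M_i)$. Write $A=A_i$, and let $g$ and $g'$ be the projector $I-|\psi\rangle\langle\psi|$ on $G_i$ and on $M_i$ respectively. The space $\mathcal H\otimes\mathcal H$ is an orthogonal sum of subspaces of three types, each invariant under $g$, $g'$ and $A$:

- The line spanned by $\psi\otimes\psi$. Here $g=g'=A=0$.
- The space $\psi^\perp\otimes\psi^\perp$. Here $g=g'=I$ and $A$ is a projector.
- For each $\varphi$ in an orthonormal basis of $\psi^\perp$, the plane with basis $(\psi\otimes\varphi,\ \varphi\otimes\psi)$.

On a plane we have $g+g'=I$ and

$$g=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad e^{-\beta A}=\begin{pmatrix}c&d\\d&c\end{pmatrix},\qquad c=\frac{1+e^{-\beta}}2,\quad d=\frac{1-e^{-\beta}}2\le\frac\beta2 .$$

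*Part 1.* Let $a=e^{\beta g/2}e^{-\beta A}e^{-\beta g/2}$. On the first two types of subspace, $a=e^{-\beta A}$ is Hermitian and at least $I/2$. On a plane,

$$a=\begin{pmatrix}c&d\,e^{-\beta/2}\\ d\,e^{\beta/2}&c\end{pmatrix}.$$

The Hermitian part of this matrix has eigenvalues $c\pm d\cosh(\beta/2)\ge 1/2$. Its anti-Hermitian part has norm $d\sinh(\beta/2)\le\beta^2/2$. So if $X$ is the Hermitian part of $a$ on the whole of $\mathcal H\otimes\mathcal H$, then

$$a=X^{1/2}(I+iK)X^{1/2}\qquad\text{with $K$ Hermitian and }\|K\|\le\beta^2 .$$

The operator $(I+iK)^{\otimes L}$ is normal, and the arguments of its eigenvalues have absolute value at most $L\beta^2=1<\pi/2$. Its Hermitian part is therefore positive semidefinite. Multiplying on both sides by $(X^{1/2})^{\otimes L}$ shows that the same holds for $a^{\otimes L}$.

Put $\Lambda=e^{\beta h}a^{\otimes L}=\Phi^{1/2}e^{\beta(h-H)}\Phi^{-1/2}$. For every vector $\xi$,

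$$\|(I+\Lambda)\xi\|^2=\|\xi\|^2+2\,\mathrm{Re}\langle\xi,\Lambda\xi\rangle+\|\Lambda\xi\|^2\ge\|\xi\|^2 .$$

Hence $\Phi^{1/2}R\,\Phi^{-1/2}=(I+\Lambda)^{-1}$ has norm at most 1. This is equivalent to $R\Phi R\le\Phi$.

*Part 2.* As functions of $H$, we have $R^2\le R\le e^{\beta(H-h)}$. On each of the subspaces above, $g+g'$ is a scalar that is at least the norm of $A$ there. So $e^{\beta A}\le e^{\beta(g+g')}$. Taking the tensor product over the $L$ pairs gives $e^{\beta H}\le\Phi\, e^{\beta W_M}$.

*Part 3.* As functions of $H$, we have $I-R^2\le2(I-R)\le2e^{\beta(h-H)}$. We claim that

$$e^{-\beta g/2}e^{-\beta A}e^{-\beta g/2}\le e^{-\beta(g+g')/4}.\tag{1}$$

On the line both sides equal 1. On $\psi^\perp\otimes\psi^\perp$ the left side is at most $e^{-\beta}$ and the right side is $e^{-\beta/2}$. On a plane the left side has determinant $e^{-2\beta}$ and trace $(1+e^{-\beta})^2/2$. Its eigenvalues are thus $e^{-\beta\pm\theta}$, where $\theta\ge0$ satisfies $\cosh\theta=\cosh^2(\beta/2)$. Subtracting 1 from both sides gives $2\sinh^2(\theta/2)=\sinh^2(\beta/2)$, so

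$$\theta\le2\sinh(\theta/2)=\sqrt2\,\sinh(\beta/2)\le 3\beta/4 .$$

The larger eigenvalue is at most $e^{-\beta/4}$, which proves (1).

Multiplying (1) on both sides by $e^{\beta g/2}$ gives $e^{-\beta A}\le e^{3\beta g/4-\beta g'/4}\le e^{\beta g-\beta g'/4}$. The tensor product over the pairs is $e^{-\beta H}\le\Phi\,e^{-\beta W_M/4}$. □

We return to the theorem. Let $\rho_j$ be the subnormalized state just before the $j$-th test, on the event that this test takes place. All earlier tests were then silent. Initially $\Phi$ has expectation 1. The adversary's operations do not act on the guard, and restricting to an event cannot increase the trace against a positive operator. By Lemma 3.1(1) and induction,

$$\mathrm{Tr}(\Phi\rho_j)\le1\qquad\text{for every }j.\tag{2}$$

On a genuine block $W_M=0$. So Lemma 3.1(2) and (2) bound the first probability by $e^{-\beta h}=e^{-k/360}$.

For the second, fix the choice made in Step 1, and let $\Pi$ project onto weight more than $b$ in the kept registers. Since $\Pi$ acts on registers other than the $G_i$ and $M_i$, Lemma 3.1(3) gives

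$$(I-R^2)\,\Pi\le 2e^{\beta h}\,\Phi\otimes\big(e^{-\beta W_M/4}\,\Pi\big).$$

We now average over the choice, which is independent of $\rho_j$. For every choice, $e^{-\beta W_M/4}\Pi$ is a function of the $9L$ commuting projectors $(I-|\psi\rangle\langle\psi|)_C$ of the block. Take a joint eigenspace of these projectors, in which row $i$ has weight $w_i$. If $\sum_iw_i\le b$, then $\Pi=0$ on it for every choice. Otherwise, using $1-e^{-\beta/4}\ge\beta/5$, the average is at most

$$\prod_{i=1}^L\Big(1-\frac{w_i}9\big(1-e^{-\beta/4}\big)\Big)\le e^{-\beta b/45}=e^{-k/180}.$$

By (2), the second probability is at most $2e^{k/360}e^{-k/180}=2e^{-k/360}$. □

## 4 Identification from a Short Entangled Key

### 4.1 Two Lemmas on Transferring a State

**Teleporting through imperfect pairs.** Suppose Alice holds symbols $Y_1,\dots,Y_N$ and Bob holds symbols $V_1,\dots,V_N$. Let $Z$ be a register of $4k^3$ qubits.

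- *Send*$(Z)$: Alice applies $\mathrm{Enc}$ to $Z$, and measures the result together with the $Y_i$ in the Bell basis, qubit by qubit. The outcome is a string $z\in\mathbb F^{2N}$.
- *Receive*$(z)$: Bob applies the teleportation correction for $z$ to the $V_i$, applies $\mathrm{Dec}$, and outputs the decoded register.

Let $\mathcal E$ be the span of all states of the $N$ pairs $(Y_i,V_i)$ in which, outside some set of at most $N/8$ positions, every pair is in the state $|\mathrm{EPR}\rangle$. The following is standard (see [7, 18]).

**Lemma 4.1.** *Take any joint state of the pairs, $Z$ and an environment, in which the pairs are supported on $\mathcal E$. The following two procedures give the same joint state of $z$, the output and the environment:*

1. *Run Send$(Z)$ and then Receive$(z)$.*
2. *Run Send on $|0\cdots0\rangle$, and output $Z$ itself.*

*Proof.* We may assume that the state is pure. It can be written as $\sum_P(I\otimes P)|\mathrm{EPR}\rangle^{\otimes N}\otimes\chi_P$. Here $P$ ranges over Pauli operators on at most $N/8$ of Bob's symbols, and $\chi_P$ is a vector on $Z$ and the environment.

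On outcome $z$, teleportation and correction turn the term for $P$ into $\pm2^{-Nk}P\,\mathrm{Enc}\,\chi_P$, where the sign depends only on $z$ and $P$. By Fact 2.2, decoding yields $2^{-Nk}\sum_P\pm\chi_P\otimes\eta_P$.

In the second procedure we may let Bob correct and decode as well, and discard the result. The same calculation yields the same vector, tensored with the discarded $|0\cdots0\rangle$. □

**From a click to a quantum channel.** The *transfer experiment* begins with a new ledger, from which a guard of $L$ coins is minted. An arbitrary environment then interacts with it as follows.

1. At any time before Step 3, the environment may ask for a block of $9L$ newly minted coins. Until the first click, it may submit blocks to *Test* and see the outcomes. It makes at most $q\ge1$ requests of each kind.
2. On a click, let $(U_i,V_i)$, for $i=1,\dots,N$, be the kept coins. The $U_i$ are measured, and the environment gets the outcome $u=(u_1,\dots,u_N)$.
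3. At any later time the environment may supply a register $Z$. The isometries $\mathrm{Ext}(u_1),\dots,\mathrm{Ext}(u_N)$ are applied to the ledger, producing $Y_1,\dots,Y_N$. Then *Send*$(Z)$ is run, and the environment gets $z$.
4. At any later time the environment may ask for the output of *Receive*$(z)$.

In the *ideal* transfer experiment, Step 3 runs *Send* on $|0\cdots0\rangle$, and Step 4 returns the untouched register $Z$.

**Lemma 4.2.** *The final states of the environment in the real and ideal transfer experiments are at distance $O(q\,k^3e^{-k/720})$.*

*Proof.* The experiments are identical up to the click, and identical throughout if there is none. Let $\sigma$ be the subnormalized state of all registers at the click, before the $U_i$ are measured, summed over the possible histories.

*Coins minted after the click.* Modify both experiments so that each such coin starts in the uniform superposition over the points whose first coordinate is not among $u_1,\dots,u_N$. This changes each experiment by at most

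$$\delta_0=9Lq\sqrt{N/2^k}.$$

Now minting after the click does not touch the buckets $u_1,\dots,u_N$. So we may apply the $\mathrm{Ext}(u_i)$ immediately after $u$ is measured. The pairs $(Y_i,V_i)$ are then untouched until *Send*. We may also run *Receive* immediately after *Send*, and hold its output until Step 4.

By Lemma 4.1, it remains to approximate $\sigma$ by a state for which measuring $u$ and extracting leaves the pairs supported on $\mathcal E$.

*Undoing the minting.* Let $F$ be the product of the operators $F_C$ over the $N$ kept coins, and let $\xi$ be a purification of $F\sigma F$. Then $F\xi$ is a purification of $\sigma$. In $\xi$ the ledger is supported on sets of size at most $L+9Lq+N$.

For a set $B$ of positions, let $\xi_B$ be the projection of $\xi$ onto the subspace where the kept coins outside $B$ equal $|+\rangle$ and those in $B$ are orthogonal to $|+\rangle$. These vectors are mutually orthogonal. Put $\xi'=\sum_{|B|\le b}\xi_B$.

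Controlled on $f$, the operator $F_C$ maps $\psi_f$ to $|+\rangle$. So $\|\xi-\xi'\|^2$ is the probability that there is a click and that the kept coins have weight more than $b$ with respect to $\psi_f$. By Fact 2.3 and Theorem 3.1(2),

$$\|\xi-\xi'\|^2\le\delta_1=2q\,e^{-k/360}.$$

*Collisions.* Given basis values $S$ of the ledger and $u$ of the $U_i$, call position $i$ *crowded* if $S$ meets bucket $u_i$, or if $u_i=u_j$ for some $j\ne i$. Let $\Gamma$ project onto the values $(S,u)$ with at most $3b$ crowded positions. Put $p=(L+9Lq+2N)/2^k$.

**Claim 4.1.** $\|(I-\Gamma)\xi'\|^2\le\delta_2=2^{64}p$.

*Proof.* We may assume that $2^{64}p\le1$. Fix $B$ with $|B|\le b$, and measure $(S,u)$ in $\xi_B$. The $u_i$ with $i\notin B$ are uniform, and are independent of each other, of $S$, and of the $u_j$ with $j\in B$.

Reveal $S$ and the $u_j$ with $j\in B$ first, and then the other $u_i$ in order. Call $i\notin B$ a *hit* if $S$ meets bucket $u_i$ or $u_i$ equals a value revealed earlier. Given the past, each position is a hit with probability at most $p$.

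A crowded position outside $B$ is either a hit, or the first occurrence of a value that a later hit repeats. So the number of crowded positions is at most $b$ plus twice the number of hits. More than $b$ hits occur with probability at most $2^Np^b$, and hence $\|(I-\Gamma)\xi_B\|^2\le2^Np^b\|\xi_B\|^2$.

There are at most $2^N$ sets $B$. By the triangle and Cauchy–Schwarz inequalities,

$$\|(I-\Gamma)\xi'\|^2\le4^Np^b=(2^{64}p)^b\le2^{64}p.\qquad\square$$

*Extraction.* Let $\xi''=\Gamma\xi'$. The vector $\xi'$ lies in the span of the states in which all but at most $b$ of the $V_i$ equal $|+\rangle$. So does $\xi''$, because $\Gamma$ does not act on the $V_i$. Therefore $\xi''$ is a linear combination of vectors

$$|S\rangle_D\,|u\rangle\otimes\bigotimes_{i\notin J}|+\rangle_{V_i}\otimes\chi ,$$

where $J$ contains all crowded positions of $(S,u)$, where $|J|\le4b=N/8$, and where $\chi$ is a vector on the remaining registers.

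Apply $F$ to such a vector, and consider $i\notin J$. Bucket $u_i$ was empty, and no other kept coin addresses it. So $V_i$ and this bucket are now in the state

$$2^{-k/2}\sum_v|v\rangle\,|\{(u_i,v)\}\rangle,$$

in tensor product with everything else. The isometry $\mathrm{Ext}(u_i)$ turns this into $|\mathrm{EPR}\rangle$ on $(Y_i,V_i)$ and an empty bucket. The other extractions act on other buckets. By linearity, if we start from $F\xi''$, then for every outcome $u$ the pairs end up supported on $\mathcal E$.

The two modified experiments thus agree exactly when started from $F\xi''$. Since $\|F\xi-F\xi''\|\le\sqrt{\delta_1}+\sqrt{\delta_2}$, the original experiments are at distance at most

$$2\big(\delta_0+\sqrt{\delta_1}+\sqrt{\delta_2}\big)=O(q\,k^3e^{-k/720}).\qquad\square$$

### 4.2 The Scheme and Its Security

*Proof of Theorems 1.1 and 1.2.*

**The Big Picture:** The life of the scheme is divided into *epochs*, each with its own key. In an epoch Bob issues at most one tagged message, his *report*, and only after a click. Alice also issues at most one tagged message, her *acknowledgement*, which completes the teleportation of the next epoch's key. Each party repeats its tagged message for as long as necessary. Eve can make an epoch last for many sessions, but she cannot make it use more key.

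**Epoch keys:** To make an epoch key, Alice starts a new ledger, mints a guard of $L$ coins, and chooses two tag keys $\kappa,\kappa'$. Her share is the ledger together with $\kappa,\kappa'$. Bob's share is the guard together with $\kappa,\kappa'$. His share has $2k^3+4k$ qubits, so it fits in a register $Z$ of $4k^3$ qubits along with a payload of $k^3$ qubits. Bob is always in one of two modes, *listening* or *waiting*.

**A session:** Alice chooses a uniformly random nonce $\nu\in\mathbb F$, and the parties run the following exchange twice.

1. Alice mints a block of $9L$ coins. She sends the block, $\nu$, and her latest acknowledgement.
2. Bob, who has text $m$, does the following in order.

   (a) If he is waiting and the acknowledgement is a string $z$ correctly tagged under $\kappa'$, he runs *Receive*$(z)$. He outputs the payload, switches to the new epoch key, and starts listening.

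   (b) If he is now listening, he runs *Test* on the block. On a click he measures the $U_i$ of the kept coins and stores the $V_i$. He forms the report $(u,\nu,m)$, using the nonce he received, tags it under $\kappa$, and starts waiting.

   (c) He replies with his stored report if he is waiting, and with $\bot$ otherwise.

3. If the reply is a report correctly tagged under Alice's current $\kappa$, she applies $\mathrm{Ext}(u_1),\dots,\mathrm{Ext}(u_N)$ to her ledger. She makes a new epoch key, puts Bob's share and the next payload into $Z$, and runs *Send*$(Z)$. Her new acknowledgement is $z$, tagged under the old $\kappa'$. She then discards the old key and switches to the new one.

Alice accepts $m$ if the second reply passed the check in Step 3 and carried her nonce $\nu$ and the text $m$. Otherwise she rejects.

**Starting up:** The key is $Nk+2k=8k^3+2k$ EPR pairs of qubits. The parties measure $2k$ of them to obtain a tag key $\kappa'$ for an epoch 0, and use the others as the pairs $(Y_i,V_i)$. Alice makes the key for epoch 1, runs *Send*, and tags $z$, as in Step 3. Bob starts out waiting in epoch 0, with $\bot$ as his stored report. None of this requires communication.

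Whenever Alice accepts she has just switched to a new ledger, and each session adds at most $18L$ points to a ledger. For $k=O(\lambda)$ this gives the bounds on memory, time and communication in Theorem 1.1.

**Making the epochs ideal:** Let $T=2^\lambda$ and $q=2T$. Each party takes part in at most $q$ exchanges, so there are at most $q+2$ epochs. Say that epoch $e$ is *ideal* if the following two changes are made.

- The checks under its keys $\kappa,\kappa'$ accept only an exact copy of the tagged message that the other party has already issued in epoch $e$.
- When Alice leaves epoch $e$, she sets $Z$ aside and runs *Send* on $|0\cdots0\rangle$. When Bob leaves epoch $e$, he is handed $Z$.

The *ideal scheme* is the one in which all epochs are ideal. We make the epochs ideal one at a time, in increasing order. For epoch 0, Fact 2.1 and Lemma 4.1 show that this costs $O(qN/2^k)$.

Now let $e\ge1$, and suppose that all earlier epochs are ideal. Bob's share of the key for epoch $e$ then stays untouched until he receives it. So this key is correctly generated, and is used only by the operations of epoch $e$. By Fact 2.1, the first change costs $O(qN/2^k)$.

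After that change, Alice extracts only after Bob's click, and with the true $u$. Bob decodes only after Alice's *Send*, and with the true $z$. The operations on the ledger, guard and pairs of epoch $e$ thus form a transfer experiment. Its environment consists of Eve, the payloads, the classical bookkeeping and all other epochs. In particular, it may use the next ledger before Bob has received the next guard. By Lemma 4.2, the second change costs $O(qk^3e^{-k/720})$.

Summing over the epochs, the real and ideal schemes are at distance $O(T^2k^3e^{-k/720})$ for every distinguisher. The events of Definition 1.2 are determined by Eve's commands and Alice's decisions, which the distinguisher sees. So it remains to analyze the ideal scheme.

**The ideal scheme stays synchronized:** By induction on the steps of the parties, it is always in one of three configurations, for some $e$:

- (I) Both are in epoch $e$, and Bob is listening.
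- (II) Both are in epoch $e$, and Bob is waiting.
- (III) Alice is in epoch $e+1$ and holds the acknowledgement of epoch $e$. Bob is waiting in epoch $e$.

The only transitions are from (I) to (II) on a click, from (II) to (III) when the report arrives, and from (III) to (I) for epoch $e+1$ when the acknowledgement arrives. In particular, payloads reach Bob untouched, in order, and at most once each.

**Undisturbed sessions succeed:** Whenever Bob runs *Test* in an undisturbed session, the block has just been minted from the ledger of his own guard. Until the click, that ledger is touched only by minting. By Fact 2.3, Theorem 3.1(1) and a union bound over epochs and tests, the probability that any such test is silent is at most $(q+2)q\,e^{-k/360}$.

Suppose that none is. From each of the three configurations, the first exchange of an undisturbed session ends in configuration (III). In the second exchange Bob therefore gets the acknowledgement and outputs a payload. His test clicks, and he issues a new report with the current $\nu$ and $m$. Alice accepts $m$.

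**Eve does not impersonate Bob:** If Alice accepts $m$ in a session with nonce $\nu$, then Bob has issued a report carrying $\nu$ and $m$. If he formed it after her session was opened, then he took a step with text $m$ during that session. Otherwise it is one of at most $q$ reports that were fixed before $\nu$ was chosen. The probability that this happens in any session is at most $Tq/2^k$.

**The total error:** All the errors above add up to $O(4^\lambda k^3e^{-k/720})$. This is at most $2^{-\lambda}$ when $k=C\lambda$ for a sufficiently large even constant $C$. Both theorems follow. □

## A A Lower Bound on the Key Length

A finite key cannot last forever, because even an entangled key can be guessed.

**Theorem A.1.** *If Bob's part of the key has $n$ qubits and the scheme is $(T,\varepsilon)$-secure with $\varepsilon<1/2$, then $T\le4^n\varepsilon/(1-2\varepsilon)$.*

*Proof.* Eve never activates Bob. She opens $T$ sessions at Alice, and in each of them she runs a new copy of Bob's machine on a maximally mixed key and a fixed text. Let $p_j$ be the probability that Alice first accepts in session $j$. Any acceptance is an impersonation, so $\sum_jp_j\le\varepsilon$.

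Let $\rho_{AB}$ be the subnormalized state of Alice and of Bob's untouched key after $j-1$ rejections. Its trace is at least $1-\varepsilon$. Eve could instead run an undisturbed session at this point. By security, the probability of reaching that session and having Alice accept in it is at least $1-2\varepsilon$.

Averaging over the $4^n$ Pauli operators on $B$, one of which is the identity, gives

$$\rho_A\otimes I/2^n\ge4^{-n}\rho_{AB}.$$

The left side is the state from which Eve's $j$-th attempt starts. Hence $p_j\ge4^{-n}(1-2\varepsilon)$ for every $j\le T$, and summing over $j$ proves the bound. □
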